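# Fine-grained Expressivity of Graph Neural Networks Is Tower-type

Claude

*Autonomous unpublished manuscript*

## Abstract

Böker, Levie, Huang, Villar, and Morris introduced a Prokhorov metric and a Wasserstein metric on the Weisfeiler–Leman colors of graphons. They proved that closeness in either metric is equivalent to closeness in the tree distance, in tree homomorphism densities, and in the outputs of message-passing graph neural networks (MPNNs). Their proof uses compactness, and they left quantitative versions open. We show that no bound with a fixed number of exponentials exists, and we determine how many exponentials are needed. To certify Prokhorov distance $\varepsilon$ by any of the other three notions, the inverse tolerance must be a tower of twos of height $\Theta(\varepsilon^{-2/3})$, and this suffices. For the Wasserstein metric, the height is $(2+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$. The lower bounds hold for MPNNs of any width and depth, and even for the cut distance. The same towers give the Lipschitz constant that MPNNs need for universal approximation.

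## 1 Introduction

MPNNs distinguish the same graphs as the $1$-dimensional Weisfeiler–Leman test ($1$-WL) [16, 21]. This says nothing about margins: graphs that look very different to the $1$-WL might receive almost the same representation. Böker et al. [3] addressed this by defining two metric versions of the $1$-WL on graphons, $\delta_{\mathsf P}$ and $\delta_{\mathsf W}$. MPNNs are Lipschitz in $\delta_{\mathsf W}$, and [3, Theorem 6] provides a converse. For every $\varepsilon>0$, there are $L$, $C$, and $\beta>0$ such that, for all graphons $U$ and $W$,

$$
\|\mathbf h_U-\mathbf h_W\|_2\le\beta\ \text{ for all MPNNs with at most $L$ layers and constant at most $C$}\ \Longrightarrow\ \delta_{\mathsf P}(U,W)\le\varepsilon. \tag{1}
$$

Analogous statements hold for $\delta_{\mathsf W}$, and with the tree distance or tree homomorphism densities in place of MPNNs. All are proved by contradiction and give no bound on the constants. Quantitative versions are listed as future work in [3, Section 7].

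**Present work.** We determine how large these constants have to be. Informally, two graphons are *$k$-close* if all tests of complexity at most $k$ agree on them up to $1/k$. Besides $\delta_{\mathsf P}$, which discounts the $h$th round of the $1$-WL by $1/h$, we treat the undiscounted metric $\delta^*_{\mathsf P}$. Let $\log^*$ denote the inverse of the tower function.

**Theorem 1 (informal).** *Measure closeness by the cut distance, the tree distance, MPNN outputs, or tree homomorphism densities, and let $\ell=\log^*k$. In all four cases, the following holds.*

| Metric | Largest distance of $k$-close graphons | Tower height of $k$ needed for distance $\varepsilon$ |
|---|---|---|
| $\delta_{\mathsf P}$ | $\Theta(\ell^{-3/2})$ | $\Theta(\varepsilon^{-2/3})$ |
| $\delta^*_{\mathsf P}$ | $\Theta(\ell^{-1/2})$ | $\Theta(\varepsilon^{-2})$ |
| $\delta_{\mathsf W}$ | $\ell^{-\ell/2}\,2^{\pm O(\ell)}$ | $(2+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ |

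The formal statement is Theorem 6. Its upper bounds make (1) effective, and its lower bounds show that they cannot be improved beyond a constant factor in the tower height. *Thus, MPNNs induce the topology of the $1$-WL metrics, but recovering those metrics from MPNN outputs requires tower-type precision.*

### 1.1 Related work and motivation

**Metrics for MPNNs.** The metrics of [3] combine the iterated degree measures of Grebík and Rocha [13] with the recursive transport distance of Chen et al. [5]; see also [6]. The theory has since been extended to attributed graphs [18] and sparse graphs [1], again through compactness. Levie [14] proved that MPNNs are Lipschitz in the cut distance. Lower Hölder and bi-Lipschitz estimates are known for graphs of bounded order [7, 19]. To our knowledge, neither an effective version of (1) nor a tower-type lower bound for it has appeared.

**Inverse counting lemmas.** If the densities of all graphs on $k$ vertices agree up to $3^{-k^2}$, then the cut distance is $O(1/\sqrt{\log k})$ [4]. Böker [2] proved a qualitative analogue for trees and the tree distance. Theorem 1 shows that no comparable bound holds for the $1$-WL metrics, even if the densities of all graphs may be used.

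**Regularity lemmas.** Gowers [12] showed that regular partitions can require tower-type size; see [17] for a short proof. Fox and Lovász [9] found the tight height for one form of the regularity lemma. Garbe and Hladký [11] obtained a tower for partitions that only control degrees. These results bound the size of a partition of one graph, whereas we compare two graphons. Our construction borrows its balanced codes from Gowers and its stopped random walk from Fox and Lovász. Our upper bounds start from the familiar idea of iterating weak regularity [10, 20]. The sharp heights come from two further arguments: a partition whose depth varies from point to point, and a contraction estimate for Wasserstein colors.

## 2 Background

**Analysis.** Let $\operatorname{tow}(0)=1$, $\operatorname{tow}(h+1)=2^{\operatorname{tow}(h)}$, and $\log^*k=\min\{h:\operatorname{tow}(h)\ge k\}$. For a function $g$ on a probability space $(\Omega,\mu)$ and a finite partition $\mathcal A$, put
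$$\|g\|_{\mathcal A}=\sum_{A\in\mathcal A}\Bigl|\int_A g\,d\mu\Bigr|.$$
This does not decrease when $\mathcal A$ is refined. It is at most $\|g\|_1$, with equality if $g$ is $\mathcal A$-measurable. For operators on $L^2$, we write $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\mathrm{HS}}$ for the Hilbert–Schmidt norm.

**Graphons.** A graphon is a symmetric measurable function $W\colon\Omega^2\to[0,1]$ on a standard probability space. Pulling it back along a measure-preserving map changes none of the distances below, so we may take $\Omega=[0,1]$ when convenient. We write $W_x=W(x,\cdot)$ and $T_Wf(x)=\langle W_x,f\rangle$. For the cut norm, the cut distance $\delta_\square$, and homomorphism densities $t(F,W)$, see [15]. The counting lemma states that $|t(F,U)-t(F,W)|\le|E(F)|\,\delta_\square(U,W)$.

For a rooted tree $F$ with subtrees $F_1,\dots,F_j$ at the children of the root, put $t_F=\prod_iT_Wt_{F_i}$. Then $t(F,W)=\int t_F$. The *tree distance* [2] is
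$$\delta^{\mathcal T}_\square(U,W)=\inf_S\ \sup_{0\le f,g\le1}|\langle f,(T_US-ST_W)g\rangle|,$$
where $S$ ranges over Markov operators. It is at most the cut distance [2].

**Metrics on iterated degree measures.** Let $\alpha,\alpha'$ be measures of mass at most one on a compact metric space of diameter at most one. Their Prokhorov distance $\mathsf P(\alpha,\alpha')$ is the infimum of all $r>0$ such that $\alpha(Z)\le\alpha'(Z^r)+r$ and $\alpha'(Z)\le\alpha(Z^r)+r$ for all Borel sets $Z$. Here $Z^r$ is the open $r$-neighborhood of $Z$.

The unbalanced Wasserstein distance $\mathsf W(\alpha,\alpha')$ is the difference of the masses plus the least cost of transporting the lighter measure into the heavier one. It equals the ordinary Wasserstein distance after the missing mass is placed on an extra point at distance one from all others [3, Appendix C]. Kantorovich duality therefore gives
$$\mathsf W(\alpha,\alpha')=\sup\Bigl\{\Bigl|\int f\,d\alpha-\int f\,d\alpha'\Bigr|: f\text{ is $1$-Lipschitz and }|f|\le1\Bigr\}.\tag{2}$$

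Let $\mathbb M_0$ be a point, and let $\mathbb M_{h+1}$ be the space of measures of mass at most one on $\mathbb M_h$. The *color* $\mathsf i_{W,h+1}(x)\in\mathbb M_{h+1}$ is the push-forward of $W_x\,d\mu$ under $\mathsf i_{W,h}$. Iterating $\mathsf P$ gives metrics $d_{\mathsf P,h}$ on $\mathbb M_h$. We use three distances between graphons:

- $\delta_{\mathsf P,h}(U,W)$ is the $\mathsf P$-distance between the laws of $\mathsf i_{U,h}$ and $\mathsf i_{W,h}$.
- $\delta_{\mathsf P}(U,W)$ is the $\mathsf P$-distance between the laws of the whole color sequences, for the ground metric $\sup_{h\ge1}d_{\mathsf P,h}/h$.
- $\delta^*_{\mathsf P}=\sup_h\delta_{\mathsf P,h}$.

Replacing $\mathsf P$ by $\mathsf W$ defines $d_{\mathsf W,h}$ and $\delta_{\mathsf W}$. Except for $\delta^*_{\mathsf P}$, these are the definitions of [3].

**Message-passing graph neural networks.** As in [3], an $L$-layer MPNN starts from a constant vector $\mathbf h^{(0)}$ and computes
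$$\mathbf h^{(t)}=\varphi_t\bigl(T_W\mathbf h^{(t-1)}\bigr),\qquad \mathbf h_W=\psi\Bigl(\int\mathbf h^{(L)}\Bigr),$$
where $\varphi_t$ and $\psi$ are Lipschitz maps between Euclidean spaces of any dimension. Its *constant* is $C=\operatorname{Lip}(\psi)(\|\mathbf h^{(L)}\|_\infty+C_L)$, where $C_0=0$ and $C_t=\operatorname{Lip}(\varphi_t)(\|\mathbf h^{(t-1)}\|_\infty+C_{t-1})$. The sup norms and Lipschitz constants are taken over all values that can arise from iterated degree measures.

**Closeness.** For an integer $k\ge2$, we consider four senses in which $U$ and $W$ can be *$k$-close*.

- **(cut)** $\delta_\square(U,W)\le1/k$.
- **(tree)** $\delta_\square^{\mathcal T}(U,W)\le1/k$.
- **(MPNN)** $|\mathbf h_U-\mathbf h_W|\le1/k$ for all real-valued MPNNs with at most $k$ layers and constant at most $k$.
- **(hom)** $|t(F,U)-t(F,W)|\le1/k$ for all trees $F$ on at most $k$ vertices.

## 3 Lower bounds for metrics on iterated degree measures

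We build a graphon in which every round of the $1$-WL exponentiates the number of well-separated colors. We then add a quasirandom perturbation that only the last round can detect.

Fix $h\ge2$. Let $\mathcal C_1=\{1,\dots,512\}$. For $t\ge2$, choose a set $\mathcal C_t$ of functions $\mathcal C_{t-1}\to\{\pm1\}$, each of mean zero, such that any two distinct ones agree on between $1/4$ and $3/4$ of their domain. By Lemma 10, we can arrange that $n_t:=|\mathcal C_t|\ge\operatorname{tow}(t)$. Consider the coordinates
$$z_1=u_1\in\mathcal C_1,\qquad z_t=(s_t,u_t)\in\{\pm1\}\times\mathcal C_t\quad(2\le t\le h),\qquad z_{h+1}=w\in\{\pm1\}^{\mathcal C_h}.$$

The space $\Omega$ has two sides, each carrying the uniform measure of mass $1/2$. A point of the side $X$ is a choice of all coordinates of odd index. A point of the side $Y$ is a choice of all coordinates of even index. A pair of points from opposite sides thus determines the signs
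$$\xi_t=s_t\,u_t(u_{t-1})\quad(2\le t\le h),\qquad \xi_{h+1}=s_h\,w(u_h).$$

Put $m=\lceil\sqrt{8h}\rceil$, and define a stopped walk by $S_1=0$ and $S_t=S_{t-1}+\xi_t\mathbf 1[|S_{t-1}|<m]$. Between the two sides, set
$$K_t=\frac12+\frac{S_t}{4m}\quad(1\le t\le h),\qquad K_{h+1}=K_h+\frac{\xi_{h+1}}4.$$
On $X\times X$, every $K_t$ equals $(u_1+u_1')/1024$, and on $Y\times Y$ it vanishes. All values lie in $[0,1]$.

**Theorem 2.** *Let $U=K_h$, $W=K_{h+1}$, $\eta=2^{-12}h^{-1/2}$, and $\kappa=\frac18\operatorname{tow}(h)^{-1/2}$.*

1. *The graphons are far apart in the $1$-WL metrics:*
$$\delta^*_{\mathsf P}(U,W)\ge\eta,\qquad\delta_{\mathsf P}(U,W)\ge\frac{\eta}{h+1},\qquad\delta_{\mathsf W}(U,W)\ge\frac{\eta^{h+1}}{2(h+1)}.$$
2. *We have $\delta_\square(U,W)\le\kappa$. Every MPNN with constant $C$, of any depth and width, satisfies $\|\mathbf h_U-\mathbf h_W\|_2\le C\kappa$.*
3. *The random simple graphs on $q$ vertices sampled from $U$ and from $W$ have total variation distance at most $q^2/\operatorname{tow}(h)$.*

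The stopped walk lets $h$ levels of amplitude about $h^{-1/2}$ fit into one graphon. The Prokhorov metric passes a separation of this size from round to round without loss. The Wasserstein metric multiplies the amplitudes, which gives $h^{-h/2}$. The third item shows that estimating these metrics from sampled subgraphs also requires a tower-type number of vertices.

## 4 Upper bounds for metrics on iterated degree measures

It suffices to treat tree homomorphism densities.

**Lemma 3.** *There is an absolute constant $c$ with the following property. If $\log^*k'\ge\log^*k+c$, then graphons that are $k'$-close in any of the four senses are $k$-close in the sense (hom).*

We next extract a structure shared by both graphons. Put $\gamma=H^{-2H}$. A *ladder of height $H$* for $U$ and $W$ consists of

- a probability space $\Omega$ carrying pullbacks of both graphons, again denoted by $U$ and $W$,
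- finite partitions $\mathcal P_0=\{\Omega\},\mathcal P_1,\dots,\mathcal P_H$, each refining the previous one, and
- a graphon $Q$ on $\Omega$, whose average over products of parts of $\mathcal P_t$ we denote by $Q_t$,

such that, for $V\in\{U,W\}$, $1\le t\le H$, and every union $A$ of parts of $\mathcal P_H$,
$$\|(T_V-T_{Q_t})\mathbf 1_A\|_1\le\gamma/|\mathcal P_{t-1}|.\tag{3}$$

Each level of a ladder costs one exponential.

**Lemma 4.** *There is an absolute constant $c$ with the following property. If $\log^*k\ge H+\log^*H+c$, then graphons that are $k$-close in the sense (hom) have a ladder of height $H$.*

A ladder directly controls the first $H$ rounds of the $1$-WL. The main work is to show that it also controls all later rounds.

**Theorem 5.** *If $U$ and $W$ have a ladder of height $H\ge700$, then*
$$\delta^*_{\mathsf P}(U,W)\le27H^{-1/2},\qquad\delta_{\mathsf P}(U,W)\le27H^{-3/2},\qquad\delta_{\mathsf W}(U,W)\le5(H-1)^{-(H-1)/2}.$$

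For the Prokhorov metric, the usual approach would stop at one level whose energy increment is $O(1/H)$. This only yields $H^{-1/3}$ in the first bound. We instead let each point stop at its own level, with geometrically fewer points going deeper. For the Wasserstein metric, we show that each level multiplies the variation of the colors within a part by at most twice the norm of a martingale increment. The squares of these factors sum to at most one, so their product is small.

We can now state Theorem 1 formally.

**Theorem 6.** *Fix one of the four senses of closeness. For a metric $D$, let $\omega_D(k)$ be the supremum of $D(U,W)$ over all $k$-close graphons. As $\ell=\log^*k\to\infty$,*
$$\omega_{\delta_{\mathsf P}}(k)=\Theta(\ell^{-3/2}),\qquad\omega_{\delta^*_{\mathsf P}}(k)=\Theta(\ell^{-1/2}),\qquad\log\frac1{\omega_{\delta_{\mathsf W}}(k)}=\frac12\ell\log\ell+O(\ell).$$

*Proof.* For the lower bounds, apply Theorem 2 with $h=\ell+2$. Then $\operatorname{tow}(h)\ge2^{2^k}\ge k^4$, so $\kappa\le1/(8k^2)$. By the second item and the counting lemma, the pair is $k$-close in all four senses. For the upper bounds, Lemmas 3 and 4 give a ladder of height $\ell-\log^*\ell-O(1)$, and Theorem 5 applies. ∎

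## 5 Consequences for message-passing graph neural networks

First, we obtain the size of the constants in (1).

**Corollary 7.** *For small $\varepsilon$, every triple $(L,C,\beta)$ satisfying (1) has $C/\beta\ge\operatorname{tow}(\Omega(\varepsilon^{-2/3}))$. Conversely, (1) holds with $L=C=1/\beta=\operatorname{tow}(O(\varepsilon^{-2/3}))$. With $\delta_{\mathsf W}$ in place of $\delta_{\mathsf P}$, both heights are $(2+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$.*

Second, MPNNs approximate every function on graphons that is continuous in these metrics [3, Theorem 4]. We obtain the optimal rate for Lipschitz functions. For $D\in\{\delta_{\mathsf P},\delta^*_{\mathsf P},\delta_{\mathsf W}\}$, let
$$a_D(k)=\sup_\Phi\ \inf_{\mathbf h}\ \sup_W|\Phi(W)-\mathbf h_W|.$$
Here $\Phi$ ranges over real functions on graphons that are $1$-Lipschitz in $D$, and $\mathbf h$ ranges over MPNNs of any depth and width with constant at most $k$.

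**Corollary 8.** *The three estimates of Theorem 6 also hold with $a_D$ in place of $\omega_D$.*

Third, the discount $1/h$ was introduced in [3] to obtain the product topology rather than the uniform one. For the Prokhorov metric on graphons, the two topologies coincide.

**Corollary 9.** *We have $\delta_{\mathsf P}(W_i,W)\to0$ if and only if $\delta^*_{\mathsf P}(W_i,W)\to0$.*

This fails for the Wasserstein metric: the colors of the constant graphons $1$ and $p$ have distance $1-p^h$ after $h$ rounds.

## 6 Conclusion

We determined the rate at which the tree distance, tree homomorphism densities, and MPNN outputs control the $1$-WL metrics. The required precision is a tower whose height we found up to a constant factor for the Prokhorov metrics, and asymptotically for the Wasserstein metric. These are worst-case results, so they are compatible with the good empirical agreement reported in [3]. It remains to identify natural classes of graphs on which polynomial rates hold, and to treat graphons with signals and the higher-dimensional Weisfeiler–Leman test.

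## A Proofs

### A.1 The construction

**Lemma 10.** *Sets $\mathcal C_t$ as in Section 3 exist with $n_t\ge\operatorname{tow}(t)$.*

*Proof.* Let $n\ge512$ be even, and put $M=2\lceil2^{n/32}\rceil$. Draw $M$ independent vectors $(v,-v)$ with $v$ uniform in $\{\pm1\}^{n/2}$. By Hoeffding's inequality, two of them have inner product exceeding $n/2$ in absolute value with probability at most $2e^{-n/16}$. Since $M^2e^{-n/16}\le16(2/e)^{n/16}<1$, some outcome has no such pair.

We may therefore take $n_{t+1}=2\lceil2^{n_t/32}\rceil$. Then $n_{t+1}/64\ge2^{n_t/64}$, and $n_1/64=8$. ∎

*Proof of Theorem 2.* Let $\mathcal P_0=\{\Omega\}$. For $t\ge1$, let $\mathcal P_t$ classify points by their side and their coordinates of index at most $t$. Then $K_t$ is constant on products of parts of $\mathcal P_t$.

*The first $h$ rounds.* Fix a point $x$, and let $y$ be uniform on the opposite side. For $2\le j\le h$, condition on $\xi_2,\dots,\xi_{j-1}$ and on the coordinates of $y$ of index at most $j-2$. We claim that $\xi_j$ is still a fair sign.

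If $z_j$ is a coordinate of $y$, this follows by averaging over $s_j$. Otherwise $z_{j-1}$ is a coordinate of $y$. Then $u_{j-1}$ is still uniform, because $\xi_{j-1}$, if present, contains the independent sign $s_{j-1}$. The claim follows since $u_j$ has mean zero.

In particular, $(S_t)_t$ is a martingale, and
$$\Pr[|S_t|=m]\le\mathbb E S_t^2/m^2\le h/m^2\le1/8.\tag{4}$$

The claim also shows that $(K_j-K_{j-1})_x$ integrates to zero over each part of $\mathcal P_{j-2}$. This holds for $j=h+1$ as well, by averaging over $w$ or $s_h$, whichever belongs to $y$. Hence
$$\|V_x-(K_t)_x\|_{\mathcal P_{t-1}}=0\qquad\text{for }V\in\{U,W\}\text{ and }1\le t\le h.\tag{5}$$
By induction on $t\le h$, the colorings $\mathsf i_{U,t}$ and $\mathsf i_{W,t}$ coincide and are constant on the parts of $\mathcal P_t$. The color $\mathsf i_{V,t+1}(x)$ places the mass $\int_AV_x$ on the color of $A$, for each $A\in\mathcal P_t$.

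*Separation of neighborhoods.* Let $x,x'$ lie in different parts of $\mathcal P_t$, where $1\le t\le h$. We show that
$$\|V_x-V'_{x'}\|_{\mathcal P_{t-1}}\ge2\eta\qquad\text{for }V,V'\in\{U,W\}.\tag{6}$$
By monotonicity under refinement, we may assume that $t$ is the first index at which they are separated. By (5), we may replace $V$ and $V'$ by $K_t$.

If $t=1$, their degrees differ by at least $2^{-11}\ge2\eta$. If $t\ge2$, they lie on the same side and first differ in $z_t$. The function $(K_t)_x-(K_t)_{x'}$ is then $\mathcal P_{t-1}$-measurable. It vanishes on their own side, and on the other side it equals
$$(\xi_t-\xi_t')\,\mathbf 1[|S_{t-1}|<m]/(4m).$$
The two signs differ on at least a quarter of that side. By (4), the $L^1$ norm is at least $\frac12\cdot\frac18\cdot\frac1{2m}\ge2\eta$, as $m\le4\sqrt h$.

*Separation of colors.* Suppose that $\alpha,\alpha'$ are supported on a finite set with pairwise distances at least $r$, where $r\le1$, and that their mass vectors have $\ell_1$-distance at least $2\eta$. Then some subset $Z$ has $|\alpha(Z)-\alpha'(Z)|\ge\eta$. This gives $\mathsf P(\alpha,\alpha')\ge\min(r,\eta)$, and testing with $r\mathbf 1_Z$ in (2) gives $\mathsf W(\alpha,\alpha')\ge r\eta$.

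By (6) and induction, for $1\le t\le h$, the colors of distinct parts of $\mathcal P_t$ satisfy
$$d_{\mathsf P,t}\ge\eta\qquad\text{and}\qquad d_{\mathsf W,t}\ge\eta^t.$$

*The last round.* Let $x$ lie on the side carrying $z_{h+1}$, and let $x'$ be arbitrary. If they lie in different parts of $\mathcal P_h$, then $\|W_x-U_{x'}\|_{\mathcal P_h}\ge2\eta$ by (6). Otherwise $W_x-U_{x'}$ is $\mathcal P_h$-measurable, equals $\xi_{h+1}/4$ on the opposite side, and has norm $1/8$.

In both cases, $\mathsf i_{W,h+1}(x)$ and $\mathsf i_{U,h+1}(x')$ have Prokhorov distance at least $\eta$ and Wasserstein distance at least $\eta^{h+1}$. So points of total mass $1/2$ in $W$ have colors this far from every color of $U$. This proves the first item.

*Closeness.* Give each side its uniform probability measure. The operator with kernel $\xi_{h+1}$ maps a function $f$ on the side carrying $z_h$ to
$$\sum_{u\in\mathcal C_h}w(u)\,\mathbb E\bigl[s_h\mathbf 1[u_h=u]f\bigr].$$
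The functions $w(u)$ are orthonormal. By Cauchy–Schwarz, the squared norm of this sum is at most $\|f\|_2^2/n_h$. Accounting for the factor $1/4$ and the masses of the sides, we get $\|T_U-T_W\|\le\kappa$. In particular, $\delta_\square(U,W)\le\kappa$.

The same operator bound holds for vector-valued functions in $L^2$. Hence the $L^2$-distance $e_t$ between the features of an MPNN on $U$ and on $W$ satisfies
$$e_t\le\operatorname{Lip}(\varphi_t)\bigl(\kappa\|\mathbf h^{(t-1)}\|_\infty+e_{t-1}\bigr).$$
By induction, $e_t\le\kappa C_t$, which proves the second item.

*Sampling.* Sample $q$ points, and reveal their sides and all coordinates except $z_{h+1}$. With probability at least $1-q^2/n_h$, the sampled values of $u_h$ are distinct. In that case, the signs $\xi_{h+1}$ of all pairs from opposite sides are independent and fair. The edges sampled from $W$ are then independent, with the probabilities given by $U$. This proves the third item. ∎

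### A.2 Reduction to tree homomorphism densities

*Proof of Lemma 3.* The case (cut) follows from the case (tree), so two cases remain.

*MPNNs.* Take the forest of all rooted trees on at most $k$ vertices. It has at most $N=k4^k$ vertices. Use $L=k-1$ layers, and index the coordinates of layer $t$ by the vertices of depth $L-t$. Start with the all-ones vector, and let $\varphi_t$ assign to each vertex the product of the coordinates of its children.

Then $\int\mathbf h^{(L)}$ is the vector $\mathbf t_k(W)$ of the densities of these trees. All coordinates lie in $[0,1]$, so $\|\mathbf h^{(t)}\|_\infty\le N$ and $\operatorname{Lip}(\varphi_t)\le N$. By induction, $C_t\le(2N)^{t+1}$. Therefore
$$W\mapsto\psi(\mathbf t_k(W))\text{ is an MPNN with constant at most }\operatorname{Lip}(\psi)(2N)^{k+1}.\tag{7}$$
Taking coordinate projections for $\psi$ shows that $k'\ge(2N)^{k+1}$ suffices.

*Tree distance.* Suppose that $\delta_\square^{\mathcal T}(U,W)<\beta\le1$, witnessed by a Markov operator $S$. It corresponds to a coupling $(x,y)$ of two uniform points with $\mathbb E f(x)g(y)=\langle f,Sg\rangle$.

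For a pair $f=(f_U,f_W)$ of $[0,1]$-valued functions, let $e(f)$ be the $L^2$ norm of $f_U(x)-f_W(y)$. Then $e(ff')\le e(f)+e(f')$. By Jensen's inequality, both $\|f_U-Sf_W\|_2$ and $\|f_W-S^*f_U\|_2$ are at most $e(f)$. For $g=(T_Uf_U,T_Wf_W)$ and $J=T_US-ST_W$, we obtain
$$
\begin{aligned}
e(g)^2&=\langle g_U,g_U-Sg_W\rangle+\langle g_W-S^*g_U,g_W\rangle\\
&=\langle T_Ug_U,f_U-Sf_W\rangle+\langle g_U,Jf_W\rangle+\langle f_W-S^*f_U,T_Wg_W\rangle-\langle f_U,Jg_W\rangle\\
&\le2e(f)+2\beta.
\end{aligned}
$$

Let $e_j\le1$ be the maximum of $e(t_F)$ over rooted trees with at most $j$ edges, so that $e_0=0$. Removing an edge at the root gives $e_{j+1}\le e_j+\sqrt{2e_j+2\beta}$. Using $e_j\le\sqrt{e_j}$, induction yields $e_j\le9\beta^{2^{-j}}$. Since $|t(F,U)-t(F,W)|\le e(t_F)$, any $k'>(9k)^{2^k}$ suffices. ∎

### A.3 Existence of ladders

**Lemma 11.** *Let $0<\beta<1$ and $k\ge2^{2^{8/\beta^4}}/\beta$, and let $U,W$ be $k$-close in the sense (hom). Then they have pullbacks to a common space with a finite partition $\mathcal R$ and a graphon $Q$, constant on products of parts of $\mathcal R$, such that*
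$$\|(T_V-T_Q)f\|_1\le6\beta$$
*for $V\in\{U,W\}$ and every $\mathcal R$-measurable $f$ with $|f|\le1$.*

*Proof.* Take the disjoint union of the two domains, of total mass two, and let $T=T_U\oplus T_W$. Then $\|T\|_{\mathrm{HS}}^2\le2$. Attach to each point $x$ independent uniform coordinates $\tau_1,\tau_2,\ldots\in[0,1]$, which the kernel of $T$ ignores.

*Refinement.* Start with the trivial partition $\mathcal R_0$, and let $\Pi_j$ be the conditional expectation onto $\mathcal R_j$. Suppose there is an $\mathcal R_j$-measurable $f$ with $|f|\le1$ such that $g=Tf$ satisfies $\|g-\Pi_jg\|_2>\beta$. Put $\sigma=1$ if $\tau_{j+1}\le(1+g(x))/2$, and $\sigma=-1$ otherwise. Obtain $\mathcal R_{j+1}$ by splitting every part according to $\sigma$.

The mean of $\sigma$ given $x,\tau_1,\dots,\tau_j$ is $g(x)$. Hence
$$\beta^2<\langle\sigma,g-\Pi_jg\rangle=\langle\sigma,(\Pi_{j+1}-\Pi_j)Tf\rangle\le2\|(\Pi_{j+1}-\Pi_j)T\|_{\mathrm{HS}}.$$
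The squares of these Hilbert–Schmidt norms sum to at most two. So the process stops after $r\le8/\beta^4$ steps.

*Balance.* For $A\in\mathcal R_j$, let $p_A(x)$ be the probability, over the extra coordinates, of belonging to $A$. A step replaces $p_A$ by the two functions $p_A(1\pm g)/2$, where $g=\sum_Bf(B)\,Tp_B$.

By induction, each $p_A$ is a linear combination of functions $t_F$ for rooted trees on at most $2^j$ vertices, with the same coefficients on both domains. Let $c_j$ be the sum of the absolute values of these coefficients over all $A$. Then $c_0=1$ and $c_{j+1}\le c_j(1+c_j)$, so $c_r\le2^{2^r}$. By $k$-closeness, the distributions that the two domains induce on $\mathcal R_r$ have $\ell_1$-distance at most $c_r/k\le\beta$.

*Coupling.* We can thus couple a point $\omega$ of the extended domain of $U$ with a point $\omega'$ of that of $W$ so that they share a part with probability at least $1-\beta$. Pull both graphons back to the space of pairs $(\omega,\omega')$. Let $\mathcal R$ record the part of $\omega$, and let $Q$ be the average of $U$ over products of parts of $\mathcal R$.

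View a function $f$ as in the statement as an $\mathcal R_r$-measurable function, and put $\bar g=\Pi_rTf$. Since the process has stopped, $T_Uf$ is within $\beta$ of $\bar g(\omega)$ in $L^1$. The same then holds for its conditional expectation $T_Qf$.

Next, $T_Wf$ is within $2\beta$ of $(Tf)(\omega')$. This function is within $\beta$ of $\bar g(\omega')$, which is within $2\beta$ of $\bar g(\omega)$. The triangle inequality finishes the proof. ∎

*Proof of Lemma 4.* We use the weak regularity lemma [10; 15, Chapter 9] in the following form. Let $Q$ be a graphon on a finite probability space, and let $\theta>0$. Every partition $\mathcal P$ has a refinement with at most $|\mathcal P|\,4^{\lceil\theta^{-2}\rceil}$ parts over which the average of $Q$ is within $\theta$ of $Q$ in the cut norm.

Put $N_0=1$ and $N_t=N_{t-1}4^{\lceil16N_{t-1}^2/\gamma^2\rceil}$. Apply Lemma 11 with $\beta=\gamma/(12N_H)$, and view $Q$ as a graphon on $\mathcal R$. Apply the weak regularity lemma successively with $\theta=\gamma/(4N_{t-1})$. This gives nested partitions $\mathcal P_t$, coarser than $\mathcal R$, with $|\mathcal P_t|\le N_t$. For every union $A$ of parts of $\mathcal P_H$,
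$$\|(T_V-T_{Q_t})\mathbf 1_A\|_1\le6\beta+2\|Q-Q_t\|_\square\le\gamma/N_{t-1},$$
which proves (3).

The numbers $M_t=80(N_t/\gamma)^2$ satisfy $M_t\le2^{M_{t-1}}$ and $M_0=80H^{4H}$. Hence $\log^*(1/\beta)\le H+\log^*H+O(1)$. The requirement on $k$ in Lemma 11 adds only a constant to this height. ∎

For the next two subsections, fix a ladder of height $H\ge700$, and define
$$\operatorname{err}_t(x)=\max_{V\in\{U,W\}}\|V_x-(Q_t)_x\|_{\mathcal P_{t-1}}\qquad(1\le t\le H).$$
Then $0\le\operatorname{err}_t\le1$, and (3) gives $\int\operatorname{err}_t\le2\gamma$.

### A.4 The Prokhorov metric

Prokhorov errors do not accumulate from round to round. The following lemma expresses this, in the same way as for approximate bisimulations [8]. Throughout, $V$ and $V'$ range over $\{U,W\}$.

**Lemma 12.** *Let $\mathcal A$ be a finite partition, and let $\mu(B)\le r/2$. Suppose that $d_{\mathsf P,h}(\mathsf i_{V,h}(y),\mathsf i_{V',h}(y'))\le r$ for all $V,V'$ and all $y,y'\notin B$ in the same part. If $\|V_x-V'_{x'}\|_{\mathcal A}\le r/2$, then*
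$$d_{\mathsf P,h+1}(\mathsf i_{V,h+1}(x),\mathsf i_{V',h+1}(x'))\le r.$$

*Proof.* Let $Z\subseteq\mathbb M_h$ be a Borel set, and let $r'>r$. Let $A$ be the union of the parts containing some $y\notin B$ with $\mathsf i_{V,h}(y)\in Z$. Then
$$\mathsf i_{V,h+1}(x)(Z)\le\int_AV_x+\mu(B\setminus A),\qquad \mathsf i_{V',h+1}(x')(Z^{r'})\ge\int_AV'_{x'}-\mu(B\cap A).$$
The first quantity exceeds the second by at most $r/2+\mu(B)\le r$. The other direction is symmetric. ∎

*Proof of the Prokhorov bounds in Theorem 5.* Put $\eta=\sqrt{700/H}$, $\varepsilon=\eta/H$, and $\theta=\eta/10$. Then $H=7\theta^{-2}$ and $\gamma\le\varepsilon^2/(40H)$.

*Rounds up to $H$.* Let $B_1=\{\sum_t\operatorname{err}_t>\varepsilon/4\}$. By Markov's inequality, $\mu(B_1)\le8H\gamma/\varepsilon\le\varepsilon/2$. Points $x,x'\notin B_1$ in the same part of $\mathcal P_t$ satisfy $\|V_x-V'_{x'}\|_{\mathcal P_{t-1}}\le\varepsilon/2$. By Lemma 12 and induction on $t$, their colors after $t$ rounds are within $\varepsilon$. In particular,
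$$d_{\mathsf P,h}(\mathsf i_{U,h}(x),\mathsf i_{W,h}(x))\le\varepsilon\qquad\text{for }x\notin B_1\text{ and }h\le H.\tag{8}$$

*Assigning levels to points.* For $0\le l<H$, let $\Delta_l=Q_{l+1}-Q_l$ and $R_l(x)=\|(\Delta_l)_x\|_2$. Set $R_l=0$ for $l\ge H$. The kernels $\Delta_l$ are orthogonal, and $Q$ has variance at most $1/4$. Thus $\sum_l\int R_l^2\le1/4$. Define
$$G_r=\sum_{l\ge r}2^{r-l}R_l.$$
By Young's convolution inequality, $\sum_{r\ge0}\int G_r^2\le1$.

For every $a\ge0$, we have $\sum_{j\ge0}4^{j+1}\mathbf 1[a>2^j\theta]\le\frac{16}3(a/\theta)^2$. Applying this to each $G_r$ gives
$$\sum_{t\ge0}\ \sum_{j\ge0}4^{j+1}\mu(G_{t+j}>2^j\theta)\le\frac{16}{3\theta^2}.$$
Hence the inner sum is at most one for some $t\le6\theta^{-2}$. Fix this $t$, and define the *level* of $x$ by
$$\rho(x)=\min\{r\ge t:G_r(x)\le2^{r-t}\theta\}.$$
The function $\rho$ is $\mathcal P_H$-measurable and at most $H$. If $\rho(x)\ge t+j+1$, then $G_{t+j}(x)>2^j\theta$. The choice of $t$ therefore gives
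$$\mu(\rho\ge l)\le4^{t-l}\qquad\text{for all }l\ge t.\tag{9}$$

Let $\mathcal A_r$ consist of the nonempty sets $A\cap\{\rho=r\}$ with $A\in\mathcal P_r$. Together these sets form a partition $\mathcal A$ of $\Omega$.

*Degrees into $\mathcal A$.* Put
$$\operatorname{err}(x)=\max_V\sum_{r=t}^{H-1}\ \sum_{A\in\mathcal A_r}\bigl|(T_V-T_{Q_{r+1}})\mathbf 1_A(x)\bigr|.$$
Since $|\mathcal A_r|\le|\mathcal P_r|$, (3) gives $\int\operatorname{err}\le2H\gamma$. So $B_2=\{\operatorname{err}>\theta\}$ has measure at most $20H\gamma/\eta\le\varepsilon/2$.

Let $x\notin B_2$ have level $s$. For $A\in\mathcal A_r$ with $r<H$, set $c_A=T_{Q_{\min(s,r+1)}}\mathbf 1_A(x)$. These numbers depend only on the part of $\mathcal A$ containing $x$. By telescoping, Cauchy–Schwarz, and (9),
$$
\begin{aligned}
\sum_{r=t}^{H-1}\sum_{A\in\mathcal A_r}|T_V\mathbf 1_A(x)-c_A|
&\le\theta+\sum_{r=s}^{H-1}\int_{\{\rho=r\}}|(Q_{r+1}-Q_s)_x|\\
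&\le\theta+\sum_{l=s}^{H-1}\int_{\{\rho\ge l\}}|(\Delta_l)_x|\\
&\le\theta+\sum_{l\ge s}2^{t-l}R_l(x)\\
&=\theta+2^{t-s}G_s(x)\ \le\ 2\theta.
\end{aligned}
$$
The parts of level $H$ have total measure at most $4^{t-H}\le4^{-1/\theta^2}\le\theta$. Hence any $x,x'\notin B_2$ in the same part of $\mathcal A$ satisfy
$$\|V_x-V'_{x'}\|_{\mathcal A}\le5\theta=\eta/2.$$

*All rounds.* We can now apply Lemma 12 in every round, always with the partition $\mathcal A$, the set $B_2$, and $r=\eta$. By induction,
$$d_{\mathsf P,h}(\mathsf i_{U,h}(x),\mathsf i_{W,h}(x))\le\eta\qquad\text{for }x\notin B_2\text{ and all }h.\tag{10}$$
If two random variables are within $r$ of each other with probability at least $1-r$, their laws have Prokhorov distance at most $r$. So (10) gives $\delta_{\mathsf P}^*(U,W)\le\eta\le27H^{-1/2}$.

For $x\notin B_1\cup B_2$, use (8) when $h\le H$ and (10) when $h>H$. This gives $\sup_h d_{\mathsf P,h}(\mathsf i_{U,h}(x),\mathsf i_{W,h}(x))/h\le\varepsilon$. Since $\mu(B_1\cup B_2)\le\varepsilon$, we conclude that $\delta_{\mathsf P}(U,W)\le\varepsilon\le27H^{-3/2}$. ∎

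### A.5 The unbalanced Wasserstein metric

Let $E_t$ be the conditional expectation onto $\mathcal P_t$. Let $\mathcal F_h$ be the set of functions $\mathbb M_h\to[-1,1]$ that are $1$-Lipschitz in $d_{\mathsf W,h}$. We first show that the colors of all rounds are nearly constant on the parts of the ladder.

**Lemma 13.** *Let $V\in\{U,W\}$, and put*
$$b_t=\sup\{\|g-E_tg\|_2:\ g=f\circ\mathsf i_{V,h},\ h\ge0,\ f\in\mathcal F_h\}.$$
*Then $b_s\le s^{-s/2}+4s\sqrt\gamma$ for $1\le s\le H$.*

*Proof.* We have $b_t\le1$ for all $t$. Let $\Pi_t=E_t-E_{t-1}$ and $e_t^2=\int\|\Pi_tV_x\|_2^2\,d\mu(x)$. The projections $\Pi_t$ are mutually orthogonal and annihilate constants. Since $|V-\frac12|\le\frac12$, it follows that $\sum_t(2e_t)^2\le1$.

Fix $t\ge1$. Choose a part of $\mathcal P_t$ according to its measure, and draw $x,x'$ independently from it. For every square-integrable function $Z$ with values in a Hilbert space and every constant $z$,
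$$\mathbb E\|Z(x)-Z(x')\|^2=2\|Z-E_tZ\|_2^2\le2\|Z-z\|_2^2.\tag{11}$$

For $g=f\circ\mathsf i_{V,h}$, write $g=E_{t-1}g+\Pi_tg+(g-E_tg)$, and pair each term with $V_x-V_{x'}$. We have $(Q_t)_x=(Q_t)_{x'}$ and $\|\Pi_tg\|_2\le b_{t-1}$. Taking the supremum over $f\in\mathcal F_h$ in (2) gives
$$d_{\mathsf W,h+1}(\mathsf i_{V,h+1}(x),\mathsf i_{V,h+1}(x'))\le\operatorname{err}_t(x)+\operatorname{err}_t(x')+b_{t-1}\|\Pi_t(V_x-V_{x'})\|_2+b_t\|V_x-V_{x'}\|_2.$$

Now take $L^2$ norms over $(x,x')$. Apply (11) to $\Pi_tV_x$ with $z=0$ and to $V_x$ with $z=\frac12$. Since $\|\operatorname{err}_t\|_2\le\sqrt{2\gamma}$, the right side has norm at most
$$\sqrt2\,\bigl(2\sqrt\gamma+e_tb_{t-1}+b_t/2\bigr).$$
Again by (11), the left side has norm at least $\sqrt2\,\|g'-E_tg'\|_2$ for every $g'=f'\circ\mathsf i_{V,h+1}$ with $f'\in\mathcal F_{h+1}$.

Functions from round zero are constant. Taking the supremum over $h$ and $f'$ therefore gives $b_t\le2\sqrt\gamma+e_tb_{t-1}+b_t/2$, that is,
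$$b_t\le4\sqrt\gamma+2e_tb_{t-1}.$$
Since $2e_t\le1$, iterating gives $b_s\le4s\sqrt\gamma+\prod_{t=1}^s2e_t$. By the inequality of arithmetic and geometric means, the product is at most $s^{-s/2}$. ∎

*Proof of the Wasserstein bound in Theorem 5.* Let $s=H-1$ and $b=2s^{-s/2}$. By Lemma 13 and the choice of $\gamma$, we have $b_s\le b$ for both graphons. Put
$$D_h(x)=d_{\mathsf W,h}(\mathsf i_{U,h}(x),\mathsf i_{W,h}(x)).$$
For $f\in\mathcal F_h$ and $g_V=f\circ\mathsf i_{V,h}$, we have
$$|T_Vg_V(x)-T_{Q_H}E_sg_V(x)|\le b+\operatorname{err}_H(x)$$
and
$$|T_{Q_H}E_s(g_U-g_W)(x)|\le\|g_U-g_W\|_1\le\int D_h.$$
By (2), it follows that $D_{h+1}(x)\le2b+2\operatorname{err}_H(x)+\int D_h$.

Integrating and using induction gives $\int D_h\le h(2b+4\gamma)$. Substituting this back yields
$$\sup_{h\ge1}D_h(x)/h\le2b+4\gamma+2\operatorname{err}_H(x).$$
The two color sequences of a random point $x$ form a coupling of their laws. Hence $\delta_{\mathsf W}(U,W)\le2b+8\gamma\le5s^{-s/2}$. ∎

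### A.6 Consequences

*Proof of Corollary 7.* Choose the largest $h$ for which the relevant lower bound in Theorem 2 exceeds $\varepsilon$. For $\delta_{\mathsf P}$, we have $h=\Theta(\varepsilon^{-2/3})$. For $\delta_{\mathsf W}$, we have $h=(2+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$. The premise of (1) must fail for this pair, so $C\kappa>\beta$. Hence $C/\beta>\operatorname{tow}(h)^{1/2}\ge\operatorname{tow}(h-1)$. The converse is the upper bound of Theorem 6 in the sense (MPNN). ∎

*Proof of Corollary 8.* For the lower bound, take the pair $U,W$ from the proof of Theorem 6, and let $\Phi=D(\cdot,U)$. The outputs of any MPNN with constant at most $k$ differ by at most $1/k$ on this pair. Thus $2a_D(k)\ge D(U,W)-1/k$, and the last term is negligible.

For the upper bound, let $\Phi$ be $1$-Lipschitz, let $j\ge2$, and take $\omega_D(j)$ in the sense (hom). Since $D\le1$, all graphons satisfy
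$$|\Phi(U)-\Phi(W)|\le\omega_D(j)+j\|\mathbf t_j(U)-\mathbf t_j(W)\|_\infty.$$
The function $\psi(z)=\inf_W\bigl(\Phi(W)+j\|z-\mathbf t_j(W)\|_\infty\bigr)$ is $j$-Lipschitz, and
$$\Phi(U)-\omega_D(j)\le\psi(\mathbf t_j(U))\le\Phi(U).$$
By (7), we can choose $j$ with $\log^*j\ge\log^*k-O(1)$ so that $\psi\circ\mathbf t_j$ is an MPNN with constant at most $k$. Theorem 6 completes the proof. ∎

*Proof of Corollary 9.* By [3, Theorem 1], convergence in $\delta_{\mathsf P}$ is equivalent to convergence of all tree densities. By Theorem 6, this implies convergence in $\delta^*_{\mathsf P}$.

Conversely, convergence in $\delta^*_{\mathsf P}$ implies weak convergence of the color laws in every round. For a rooted tree $F$ of height $h$, the function $t_F$ is a continuous function of the color after $h$ rounds. Hence all tree densities converge. ∎
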